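# Learning Equilibria in Large Markets with Income Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that allocates goods and sets payments has to discover which outcomes its users will accept. Jagadeesan, Wei, Wang, Jordan and Steinhardt showed how to do this efficiently in one-to-one matching with transferable utilities, and asked about many-to-many markets and competitive equilibria. We determine the cost of learning in markets with $N$ agents, $d$ divisible goods, and nonparametric concave utilities for goods and money. Two quantities govern it: the variation $\kappa$ in the marginal utility of money, and a bound $B$ on how specialized the trades are in some equilibrium. We reach instability $\epsilon$ per agent after $2^{O(\kappa^2B/\epsilon^2)}\,\mathrm{poly}(N,d,1/\epsilon)$ rounds of bandit feedback, with the same bound on computation. The exponent involves neither $N$ nor $d$, so markets of bounded specialization admit an efficient polynomial-time approximation scheme without any substitutes condition. We prove that the exponent is optimal in all three parameters, even if agents know their utilities and may send arbitrary messages.

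## 1 Introduction

Many platforms divide a large number of resources among a large number of users. A compute cluster shares out machine time, and an electricity market schedules power for every hour of the year. Users care about entire bundles, whose parts may be complements, and the value of a dollar to a user changes with how well off she is. The platform sees only noisy reports about the bundles it hands out. *What makes it possible to learn an equilibrium of such a market, when the preferences themselves are far too rich to learn?*

Our starting point is the framework of Jagadeesan et al. [JWW+21]. They measure distance from equilibrium by *Subset Instability* and show that optimism minimizes it efficiently in the matching model of Shapley and Shubik [SS71]. That model has polynomially many unknown utilities, and its equilibria solve a linear program. General markets have neither property. A concave utility on $d$ goods takes exponentially many samples to estimate, and income effects turn equilibrium into a fixed-point problem.

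We make three contributions. (i) We extend Subset Instability to markets with income effects. (ii) We give an algorithm that learns an equilibrium without learning the utilities. (iii) We prove a matching lower bound.

**Extending the learning objective.** We define instability as the most money a competitor could earn by serving a coalition from its own resources while leaving no member worse off. With transferable utilities, this is the definition in [JWW+21].

**Designing algorithms for learning an equilibrium.** Classical price adjustment follows aggregate excess demand, which can point away from every equilibrium. Some individuals are more informative. If an agent is better off at the current prices than at a given equilibrium, revealed preference forces her own excess demand to point toward that equilibrium. The platform cannot tell who these agents are, but it can sample an agent and guess one bit. The number of guesses needed depends on the *specialization* of the equilibrium: the mean squared net trade, scaled so that a unit spread evenly over all goods counts as $1$.

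**Lemma 1.1** (Informal; see Lemma 5.3). *The platform can generate a list of about $2^{B/\gamma^2}$ utility profiles such that any given equilibrium of specialization at most $B$ is likely to be within $O(\gamma)$ per agent of one of them.*

A convex program then turns an error of $\gamma$ into instability $O(\kappa\gamma)$ per agent.

**Complexity of learning an equilibrium.** Suppose that the marginal utility of money lies in $[1-\kappa,1+\kappa]$.

**Theorem 1.2** (Upper bound, informal). *If some equilibrium has specialization at most $B$, then instability $\epsilon N$ can be reached with $2^{O(\kappa^2B/\epsilon^2)}\,\mathrm{poly}(N,d,1/\epsilon)$ rounds and operations. The algorithm need not know $B$.*

**Theorem 1.3** (Lower bound, informal). *If $\epsilon$ is below a small constant times $\kappa$, the same task requires $2^{\Omega(\kappa^2B/\epsilon^2)}$ bits of communication.*

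| Market | Rounds, up to polynomial factors |
|---|---|
| Any market with $\kappa\le\epsilon/6000$ | $1$ |
| Specialization at most $B$, with $\epsilon\ll\kappa$ | $2^{\Theta(\kappa^2B/\epsilon^2)}$ |
| No agent trades more than $b/d$ of any good | $2^{O(\kappa^2b/\epsilon^2)}$ |
| Trade matrix of stable rank $r$, or $r$ types of agents | $2^{O(\kappa^2r/\epsilon^2)}$ |

*Table 1. The cost of reaching instability $\epsilon N$. Conditions on trades need to hold at only one equilibrium. The last row assumes balanced supplies (Proposition 3.2).*

Learning is therefore expensive only when income effects and specialization occur together.

**Connections and extensions.** The main lemma also bounds the number of substantially different equilibria, independently of $N$ and $d$ (Section 6.1). A multiplicative version applies to exchange economies without money (Section 6.2).

### 1.1 Related work

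The closest work on learning is [JWW+21] and that of Guo et al. [GKG+21], who learn competitive equilibria for a parametric class of utilities. Both obtain $\widetilde O(\sqrt T)$ regret by estimating polynomially many parameters. We assume no parametric form.

In equilibrium computation, efficient algorithms are known under conditions such as gross substitutes [CMV05], or with a constant number of goods or agents [DK08, GTV22]. The general problem is PPAD-hard [CDDT09], including at constant accuracy in market clearing [DFHM]. We know of no earlier approximation scheme for general concave utilities governed by the specialization of trades. Our use of sampling and enumeration follows the approach to dense optimization problems in [AKK95] and to Nash equilibria in [LMM03, Bar15]. Barman and Echenique [BE19] use sparsification in markets for a different purpose, to bound the size of blocking coalitions.

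Several tools are classical. Our potential argument combines the perceptron analysis [Nov62] with the revealed-preference argument of [ABH59]. Freezing utility levels to obtain a transferable-utility market appears in [Lue92, BJKT23], and Lemma 4.2(b) is a variant of Anderson's theorem [And78].

Exponential lower bounds are known for price adjustment based on excess demand [PY10], and for the communication needed to find Nash equilibria and fixed points [BR17, GKP19]. Ours concerns arbitrary protocols and coalitional stability, which is weaker than competitive equilibrium. It builds on the path embeddings of [HPV89, Rub16], a reduction of Raz and Wigderson [RW92], and the utility constructions of Afriat [Afr67] and Debreu [Deb74].

## 2 Preliminaries

There is a set $\mathcal A$ of $N\ge2$ agents and there are $d$ divisible goods, each in positive supply. Agent $a$ has an endowment $e_a\in\mathbb R^d_+$ with $\|e_a\|_1\le1$. Bundles lie in
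$$X=\Big\{x:\ 0\le x\le\textstyle\sum_a e_a,\ \|x\|_1\le1\Big\}.$$
An *outcome* $(x,\tau)$ consists of a feasible allocation, meaning $x_a\in X$ and $\sum_ax_a\le\sum_ae_a$, and transfers with $\sum_a\tau_a=0$.

Agent $a$ has a concave utility $u_a:X\times\mathbb R\to\mathbb R$, normalized so that $u_a(0,0)=0$. For a known $\kappa\in[0,1/2]$ we assume:

- **(U1)** The slope of $u_a(x,\cdot)$ lies in $[1-\kappa,1+\kappa]$.
- **(U2)** A unit of any good is worth between zero and one unit of money. That is, $u_a(y,\sigma-\|y-x\|_1)\le u_a(x,\sigma)\le u_a(y,\sigma)$ whenever $x\le y$.

Transferable utility is the case $\kappa=0$. The assignment market arises when each provider owns one unit of her own good and customers have linear values.

Let $m_a(x,w)$ be the transfer $\sigma$ for which $u_a(x,\sigma)=w$. As a function of $x$, it is convex, nonincreasing and $1$-Lipschitz in $\ell_1$. For prices $p\in P=[0,1]^d$, define the *surplus* and the *indirect utility*
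$$H_a(p,w)=\max_{x\in X}\big[p\cdot(e_a-x)-m_a(x,w)\big],\qquad V_a(p)=\max_{x\in X}u_a\big(x,p\cdot(e_a-x)\big).$$
The surplus is convex in $p$, and $V_a(p)\in[0,3]$ is the unique zero of $H_a(p,\cdot)$. For $w<w'$, (U1) gives
$$\frac{H_a(p,w)-H_a(p,w')}{w'-w}\in\Big[\frac1{1+\kappa},\frac1{1-\kappa}\Big]\subseteq\Big[\frac23,2\Big]\cap[1-2\kappa,1+2\kappa].\tag{1}$$

A *competitive equilibrium* is an outcome together with prices $p\in P$ such that $\tau_a=p\cdot(e_a-x_a)$ and $u_a(x_a,\tau_a)=V_a(p)$ for every $a$.

We write $\langle p,q\rangle=p\cdot q/d$ and $|p|^2=\langle p,p\rangle$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_j$ is a coordinate vector.

## 3 Learning Problem and Feedback Model

The platform knows the endowments but not the utilities. In round $t$:

1. The platform chooses an outcome $(x^t,\tau^t)$ with $|\tau_a^t|\le10$ for all $a$.
2. It observes each $u_a(x_a^t,\tau_a^t)$ with independent $1$-subgaussian noise.
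3. It is charged the instability of the outcome, defined in Section 4.

The regret $R_T$ is the total charge over $T$ rounds.

For the lower bound we also allow arbitrary randomized *protocols*. Here each agent knows her own utility, the platform exchanges bits with the agents, and it then announces an outcome.

### 3.1 Market structure

**Definition 3.1.** The *specialization* of an allocation is
$$\chi(x)=\frac dN\sum_a\|x_a-e_a\|_2^2.$$
We write $\chi^*$ for its minimum over competitive equilibria.

Equilibria exist, as we recall in Section 4. A bound on $\chi^*$ places no restriction on demand at other prices or on the deviations available to coalitions.

**Proposition 3.2.** *If no agent trades more than $b/d$ of any good, then $\chi(x)\le2b$. If the supply of each good is at most $N/d$, then $\chi(x)$ is at most four times the stable rank $\|Z\|_F^2/\|Z\|_{\mathrm{op}}^2$ of the trade matrix $Z=(x_a-e_a)_a$, for $Z\ne0$. In that case, $\chi^*\le4r$ whenever there are only $r$ distinct pairs $(u_a,e_a)$.*

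*Proof.* The first claim follows from $\|x_a-e_a\|_1\le2$. For the second, the absolute row sums of $Z$ are at most $2$ and its absolute column sums are at most $2N/d$, so $\|Z\|_{\mathrm{op}}^2\le4N/d$. Finally, averaging an equilibrium within each type gives another equilibrium by concavity, and its trade matrix has rank at most $r$. ∎

## 4 Measuring Approximate Stability

For a coalition $S$ and utility levels $w$, let
$$\Phi_S(w)=\max\Big\{-\sum_{a\in S}m_a(y_a,w_a):\ y_a\in X,\ \sum_{a\in S}y_a\le\sum_{a\in S}e_a\Big\}.$$

**Definition 4.1.** The *Subset Instability* of an outcome is $I(x,\tau)=\max_{S\subseteq\mathcal A}\Phi_S(w)$, where $w_a=u_a(x_a,\tau_a)$.

It vanishes exactly when no coalition can make all of its members better off. When $\kappa=0$, $\Phi_S(w)$ is the best total utility $S$ can generate, minus the total it now receives, as in [JWW+21].

**Lemma 4.2.** *(a) $\Phi_S(w)=\min_{p\in P}\sum_{a\in S}H_a(p,w_a)$.*

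*(b) For an outcome with utilities $w$,*
$$I(x,\tau)\le\min_{p\in P}\sum_aH_a(p,w_a)_+\le I(x,\tau)+d.$$

*Proof.* For $\theta\in[0,1]^{\mathcal A}$, the minimax theorem gives
$$\min_p\sum_a\theta_aH_a(p,w_a)=\max_{y\in X^{\mathcal A}}\Big[-\sum_a\theta_am_a(y_a,w_a)-\Big\|\Big(\sum_a\theta_a(y_a-e_a)\Big)_+\Big\|_1\Big].\tag{2}$$
Let $\theta$ be the indicator of $S$. Removing the excess consumption from the bundles does not lower the bracket, because each $m_a$ is $1$-Lipschitz. This proves (a), and hence the first inequality in (b).

By the minimax theorem again, the middle quantity in (b) is the maximum of (2) over $\theta$. Fix maximizers $\theta,y$. Among the weights with the same vector $\sum_a\theta_a(y_a-e_a)$, choose an optimal vertex. It has at most $d$ fractional coordinates. Round each one up if $m_a(y_a,w_a)<0$ and down otherwise. The first term in the bracket does not decrease, and the norm grows by at most $1$ per rounded coordinate. The resulting coalition proves the second inequality. ∎

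Define the *deficit* of a price vector by
$$\Gamma(p)=-\Phi_{\mathcal A}(V(p))=-\min_{q\in P}\sum_aH_a(q,V_a(p))\ge0.$$
This is the outside money needed to give every agent the utility she can afford at $p$.

Equilibrium prices have zero deficit. Conversely, suppose $\Gamma(p)=0$ and let $y$ attain $\Phi_{\mathcal A}(V(p))$. The numbers $p\cdot(e_a-y_a)-m_a(y_a,V_a(p))$ are nonpositive and have nonnegative sum. They therefore vanish, and $p$ is an equilibrium price. Kakutani's theorem applied to $p\mapsto\arg\min_q\sum_aH_a(q,V_a(p))$ now shows that equilibria exist.

**Lemma 4.3.** *Let $y$ be feasible, let $|\hat m_a-m_a(y_a,V_a(p))|\le\xi$ for all $a$, and let $\bar m$ be the mean of the $\hat m_a$. Set $\tau_a=\hat m_a-\bar m$. Then every agent has utility at least $V_a(p)-\frac32(\bar m+\xi)$, and $I(y,\tau)\le3(\bar m+\xi)N$.*

*Proof.* We have $\bar m+\xi\ge\Gamma(p)/N\ge0$ and $\tau_a\ge m_a(y_a,V_a(p))-(\bar m+\xi)$. Apply (U1), then (1) and Lemma 4.2(b). ∎

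## 5 Sample Complexity and Regret Bounds

**Theorem 5.1.** *Given $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 returns an outcome with $I\le\epsilon N$ after at most*
$$2^{O(\kappa^2\chi^*/\epsilon^2)}\cdot\mathrm{poly}\big(N,d,1/\epsilon,\log(1/\delta)\big)$$
*rounds and arithmetic operations. It also returns prices $p$ such that every agent has utility at least $V_a(p)-\epsilon$. If $\kappa\le\epsilon/6000$, the exponential factor can be omitted.*

### 5.1 Algorithm

The algorithm computes what an agent would buy if she had to pay a quadratic trading fee. For $\lambda\ge0$, let
$$V_a^\lambda(p)=\max_{y\in X}u_a\big(y,\ p\cdot(e_a-y)-\lambda d\|y-e_a\|_2^2\big)\in[0,3].\tag{3}$$
The fee is never collected. Define $H_a^\lambda$ by subtracting the same fee inside the maximum that defines $H_a$. It satisfies (1) and vanishes at $w=V_a^\lambda(p)$.

> **Branch$(K,\gamma,\xi)$.** Set $\lambda=1/(\gamma K)$. Build a binary tree of prices whose root, at level $1$, is $\mathbf 1/2$.
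>
> For $t=1,\dots,K$, draw a fresh uniformly random agent $a_t$. At each node $p$ on level $t$, find a bundle $y$ that attains (3) for $a_t$ to within $\xi$. Give $p$ two children: $p$ itself, and $p+2\lambda d(y-e_{a_t})$ clipped to $P$.
>
> For every node $p$ on levels $1,\dots,K$, output an estimate $\hat w\in[0,3]^{\mathcal A}$ of $V^\lambda(p)$, accurate to $\xi$ in each coordinate.

> **Algorithm 1: BranchAndPrice.** Set $\xi=\epsilon/10^5$.
>
> If $\kappa\le\epsilon/6000$, the only candidate is $\hat w=0$. Otherwise set $\gamma=\epsilon/(12000\kappa)$, and for $K=1,2,4,\dots$ generate candidates by running Branch$(K,\gamma,\xi)$ independently $\lceil\ln(2/\delta)\rceil$ times. Process each candidate $\hat w$ as follows.
>
> 1. Find $\hat p\in P$ minimizing, to within $\xi N$, the convex function
> $$\Psi(p)=\sum_a\big[H_a(p,\hat w_a)+\kappa H_a(p,\hat w_a)_+\big].$$
> 2. Find a feasible $y$ with $\sum_am_a(y_a,V_a(\hat p))\le\Gamma(\hat p)+\xi N$, and estimates $\hat m_a$ of the summands accurate to $\xi$.
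> 3. If $\bar m\le\epsilon/5$, return $\hat p$ and the outcome of Lemma 4.3.

We use one standard fact about convex optimization from approximate values [FKM05, BLNR15]. Let $Q\subseteq[0,1]^D$ be an explicit polytope containing a cube of side $1/D$, and let $f$ be convex and $M$-Lipschitz on $Q$. A $\xi$-minimizer can be found with probability $1-\delta$ from $\mathrm{poly}(D,M,1/\xi,\log(1/\delta))$ evaluations at points of $Q$. The evaluations need only inverse-polynomial accuracy, and the remaining computation is polynomial.

**Lemma 5.2.** *Each estimation and optimization step above can be carried out with failure probability $\delta'$ in $\mathrm{poly}(N,d,1/\epsilon,\log(1/\delta'))$ rounds and operations.*

*Proof.* To sample $u_a(x,\sigma)$, give $(x,\sigma)$ to $a$, charge $\sigma$ to another agent, and allocate nothing else. For $w\in[0,3]$ we have $m_a(x,w)\in[-1,6]$. By (U1), averaging samples on a grid in this interval estimates $m_a(x,w)$ to any inverse-polynomial accuracy.

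The fact above then gives the value and an approximate maximizer of $H_a^\lambda(p,w)$, since $\lambda=O(1/\epsilon)$. By (1), a grid search over $w$ gives $V_a^\lambda(p)$, and an approximate maximizer at that $w$ approximately attains (3). Steps 1 and 2 are convex programs whose objectives we can now evaluate.

All the domains have the required shape once each good is measured in units of the smaller of $1$ and its supply. This rescaling does not increase Lipschitz constants. ∎

### 5.2 Main lemma

**Lemma 5.3.** *Fix an equilibrium $(p^*,x^*,\tau^*)$ with utilities $w^*$. Suppose $K\ge\chi(x^*)/\gamma^2$ and $\xi\le\gamma/8$. With probability at least $3/4$, one of the fewer than $2^K$ outputs of Branch satisfies $\|\hat w-w^*\|_1\le6\gamma N$.*

*Proof.* We follow one path $p^1,p^2,\dots$ down the tree. At $p=p^t$, let $a=a_t$, let $y$ be the bundle found, and put $z=y-e_a$. Let $v_t\ge V^\lambda_a(p)-\xi$ be the value of $y$ in (3). Move to the second child if $v_t>w_a^*$, and to the first otherwise.

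Suppose $v_t>w^*_a$. Since $m_a(y,v_t)=-p\cdot z-\lambda d\|z\|_2^2$, the definition of $H_a$ and (1) give
$$(p^*-p)\cdot z-\lambda d\|z\|_2^2=m_a(y,v_t)-p^*\cdot(e_a-y)\ge-H_a(p^*,v_t)\ge\tfrac23(v_t-w_a^*).$$
Clipping does not increase the distance to $p^*$, so
$$|p^{t+1}-p^*|^2\le|p-p^*|^2-4\lambda\big[(p^*-p)\cdot z-\lambda d\|z\|_2^2\big]\le|p-p^*|^2-\tfrac83\lambda(v_t-w_a^*).$$
The fee thus pays for the second-order term, however concentrated the trade $z$ is. Since $|p^1-p^*|^2\le1/4$, summing gives
$$\sum_{t=1}^K(v_t-w^*_{a_t})_+\le\frac3{32\lambda}=\frac3{32}\gamma K.$$

Put $f(p)=\frac1N\sum_a(V_a^\lambda(p)-w_a^*)_+$. The agent $a_t$ is independent of $p^t$, so
$$\mathbb E\Big[\frac1K\sum_{t=1}^Kf(p^t)\Big]\le\frac3{32}\gamma+\xi\le\frac\gamma4.$$
By Markov's inequality, with probability at least $3/4$ some $p=p^t$ has $f(p)\le\gamma$.

It remains to control the agents who are worse off at $p$. Use $x_a^*$ in the maximum defining $H_a^\lambda(p,w_a^*)$. Feasibility and $\sum_a\tau_a^*=0$ give
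$$\sum_aH_a^\lambda(p,w_a^*)\ge-\lambda N\chi(x^*)\ge-\gamma N.$$
By (1), the left side is at most $2Nf(p)-\frac23\sum_a(w_a^*-V_a^\lambda(p))_+$. Hence $\sum_a(w_a^*-V_a^\lambda(p))_+\le\frac92\gamma N$, and $\|V^\lambda(p)-w^*\|_1\le\frac{11}2\gamma N$. Estimation adds at most $\xi N$. ∎

### 5.3 From utility levels to stable outcomes

The next lemma shows that errors in the utility levels matter only through income effects.

**Lemma 5.4.** *If $\|\hat w-w^*\|_1\le\rho N$ for some equilibrium utilities $w^*$, then Step 1 returns prices with $\Gamma(\hat p)\le(96\kappa\rho+12\xi)N$.*

*Proof.* Write $g(p)=\sum_aH_a(p,\hat w_a)$, $g_0=\min_Pg$, and $\Lambda(p)=\sum_aH_a(p,\hat w_a)_+$.

By (1), for any $w$, the function $q\mapsto\sum_aH_a(q,w_a)$ is uniformly within $2\kappa\|w-\hat w\|_1$ of $g$ plus a constant. For $w=V(p)$, the amount by which $p$ fails to minimize this function is $\Gamma(p)$. Therefore
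$$\big|\Gamma(p)-(g(p)-g_0)\big|\le4\kappa\|V(p)-\hat w\|_1.\tag{4}$$

At the equilibrium prices $p^*$, this gives $g(p^*)-g_0\le4\kappa\rho N$. Also $\sum_a|H_a(p^*,\hat w_a)|\le2\rho N$ by (1). It follows that $g_0\ge-4\rho N$ and $\Psi(p^*)\le g_0+6\kappa\rho N$. Thus
$$(g(\hat p)-g_0)+\kappa\Lambda(\hat p)\le(6\kappa\rho+\xi)N.\tag{5}$$

Using (1) once more,
$$\|V(\hat p)-\hat w\|_1\le\tfrac32\sum_a|H_a(\hat p,\hat w_a)|=\tfrac32\big(2\Lambda(\hat p)-g(\hat p)\big)\le3\Lambda(\hat p)+6\rho N.$$
So (4) gives $\Gamma(\hat p)\le(g(\hat p)-g_0)+12\kappa\Lambda(\hat p)+24\kappa\rho N$, and (5) finishes the proof. ∎

*Proof of Theorem 5.1.* Give the subroutines at stage $K$ total failure probability $\delta/(4K)$, treating the single-candidate case as stage $1$. Except with probability $\delta/2$, the run agrees with an ideal run in which every subroutine returns a valid answer. We analyze the ideal run.

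By Lemma 4.3, any returned outcome has the stated properties. Suppose a candidate is within $\rho N$ of equilibrium utilities, where $\kappa\rho\le\epsilon/2000$. Lemma 5.4 gives $\Gamma(\hat p)\le\epsilon N/10$. Then $\bar m\le\epsilon/10+2\xi\le\epsilon/5$, and the algorithm stops.

If $\kappa\le\epsilon/6000$, the candidate $0$ qualifies with $\rho=3$. Otherwise, consider the first stage with $K\ge\chi^*/\gamma^2$. By Lemma 5.3, except with probability $\delta/2$, it produces a qualifying candidate with $\rho=6\gamma$. This stage has $K\le1+2\chi^*/\gamma^2$, and Lemma 5.2 gives the cost. ∎

**Corollary 5.5.** *There is an absolute constant $c>0$ such that, given $B\ge\chi^*$ and $T\ge2$, the platform can achieve*
$$\mathbb E[R_T]\le O\Big(\kappa NT\min\big\{1,\sqrt{B/\log T}\big\}\Big)+\mathrm{poly}(N,d)\,T^{1-c}.$$

*Proof.* Every round costs at most $11N$. Let $\epsilon$ be the larger of $T^{-c}$ and $C\kappa\min\{1,\sqrt{B/\log T}\}$. The claim is trivial if $\epsilon\ge1$. Otherwise run Algorithm 1 with $\delta=1/T$, and then repeat its output. For large $C$ and small $c$, a successful run takes at most $\mathrm{poly}(N,d)\sqrt T$ rounds. ∎

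### 5.4 Matching lower bound

**Theorem 5.6.** *There are absolute constants $c,C>0$ with the following property. Let $0<\kappa\le1/2$, $0<\epsilon\le c\kappa$, and $E:=\kappa^2B/\epsilon^2\ge C$. For some $d=\Theta(E)$ and every multiple $N\ge d/\epsilon$ of $2d$, there is a family of two-sided markets satisfying (U1), (U2) and $\chi^*\le B$ such that:*

*(a) Any protocol that achieves $I\le\epsilon N$ with probability $2/3$ on every market in the family uses at least $2^{cE}$ bits.*

*(b) With standard Gaussian noise and $NT\le2^{cE}$, every bandit algorithm has $\mathbb E[R_T]\ge\epsilon NT/10$ on some market in the family.*

The proof is in Appendix A. It uses trades of size about $\epsilon/\kappa$, which are small enough to be concentrated on single goods without exceeding specialization $B$. Income effects cancel the substitution effects of these trades, and the remaining excess demand encodes a hard fixed-point problem.

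The exponent in Theorem 5.1 is therefore optimal up to a constant factor. So is the first term in Corollary 5.5: for large $T$, apply (b) with $\epsilon$ a small constant times $\kappa\min\{1,\sqrt{B/\log T}\}$ and the smallest admissible $N$.

## 6 Extensions

### 6.1 Counting equilibria

**Corollary 6.1.** *In any market, a set of equilibria of specialization at most $B>0$ whose utility profiles are pairwise more than $12\gamma N$ apart in $\ell_1$ has at most $2^{\lceil B/\gamma^2\rceil+1}$ members.*

*Proof.* Run Branch with $K=\lceil B/\gamma^2\rceil$. Each member is within $6\gamma N$ of an output with probability at least $3/4$. Each of the fewer than $2^K$ outputs is that close to at most one member. Take expectations. ∎

### 6.2 Markets without money

Consider an Arrow–Debreu exchange economy, with units chosen so that every good has per-capita supply $1$. Agent $a$ has a compact convex consumption set $X_a\subseteq[0,b]^d$ containing $0$ and $e_a$. Her utility is any continuous quasiconcave function on $X_a$. Prices lie in the simplex, so average wealth is $1$.

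Say that $p$ *$\epsilon$-supports* a feasible allocation $x$ if each agent $a$ weakly prefers $x_a$ to every bundle in $X_a$ costing at most $p\cdot e_a-\epsilon$. In that case, no coalition can make all its members better off after forfeiting $\epsilon$ units of every good per member.

**Theorem 6.2.** *If the economy has an equilibrium, an $\epsilon$-supported feasible allocation can be found with $N^{O(1+b^2\log d/\epsilon^2)}$ exact demand queries and convex feasibility programs.*

*Proof.* Build a tree rooted at the uniform prices. At a node $p$, ask each agent with $p\cdot e_a\ge\epsilon$ for her demand $y_a$ at budget $p\cdot e_a-\epsilon$. For each such agent, create a child $p'$ with $p'_j\propto p_j\exp(\eta z_j)$, where $z=y_a-e_a$ and $\eta=\epsilon/b^2$. At each node, look for a feasible $x$ with $u_a(x_a)\ge u_a(y_a)$ for all the queried agents. Any solution is $\epsilon$-supported by $p$.

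Fix an equilibrium $(p^*,x^*)$. If the program at $p$ is infeasible, some queried agent strictly prefers $y_a$ to $x_a^*$. Her trade has $p^*\cdot z>0$ and $p\cdot z\le-\epsilon$. By Hoeffding's lemma, her child satisfies
$$\mathrm{KL}(p^*\|p')-\mathrm{KL}(p^*\|p)\le-\eta p^*\cdot z+\eta p\cdot z+\frac{\eta^2b^2}2\le-\frac{\epsilon^2}{2b^2}.$$
The divergence at the root is at most $\ln d$. Some node of depth at most $2b^2\ln d/\epsilon^2$ therefore has a feasible program. ∎

## 7 When Is an Equilibrium Within Reach?

For concave markets with money, the worst-case answer is given by the ratio $\kappa^2B/\epsilon^2$. The numbers of agents and goods contribute only polynomial factors. We have not optimized the constants or these polynomials, and we assume truthful feedback from a fixed population.

Two questions remain. Can the bound be kept when agents arrive and leave? And does a single measure cover both our markets and matching markets, where trade is highly specialized but each utility has few parameters?

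## A Proof of Theorem 5.6

The only external lower bound we use is that set disjointness on $M$ elements requires $\Omega(M)$ bits with public randomness and bounded error [KS92].

### A.1 A hard search problem

Let $W=W_1\sqcup W_2$ with $|W_1|=|W_2|=M$. Alice holds a perfect matching $\pi$ between the two sides, viewed as an involution of $W$. Bob colors the vertices black and white, with exactly one more black vertex in $W_1$ than in $W_2$. An *exit* is a black vertex whose partner is white. The following argument is that of [RW92].

**Lemma A.1.** *Finding an exit with probability $2/3$ requires $\Omega(M)$ bits.*

*Proof.* Take a disjointness instance on $\lfloor(M-1)/2\rfloor$ elements. Element $i$ gets vertices $l_i,l_i'\in W_1$ and $r_i,r_i'\in W_2$. Alice uses the edges $l_ir_i',l_i'r_i$ if she holds $i$, and $l_ir_i,l_i'r_i'$ otherwise. Bob colors $l_i,r_i$ black if he holds $i$. Plant one more edge whose endpoint in $W_1$ is black. Color all other vertices white, match any leftover pair, and publicly permute both sides at random.

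If the sets are disjoint, the planted exit is the only one, so it is output with probability at least $2/3$. Otherwise there is a second exit in $W_1$. Exchanging the edges of these two exits is a symmetry of the instance, so the planted exit is output with probability at most $1/2$. A constant number of repetitions decides disjointness. ∎

### A.2 A hard fixed-point problem

Each agent will hold one coordinate of a map. We therefore need every coordinate to be Lipschitz in the normalized norm $|\cdot|$, which is stronger than the condition in [GKP19].

**Lemma A.2.** *There are absolute constants $\ell\ge1$ and $\rho_0>0$ such that, for every large even $d$, there is a family of maps $F:P\to P$ with the following properties.*

1. *Alice's input determines $F_j$ for $j\le d/2$, and Bob's input determines the rest.*
2. *$|F_j(p)-F_j(q)|\le\ell|p-q|$ for all $j,p,q$.*
3. *Finding $p$ with $|F(p)-p|\le\rho_0$ with probability $2/3$ requires $2^{\Omega(d)}$ bits.*

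*Proof.* **Step 1: a graph.** Bob fixes a black vertex $s\in W_1$ and a bijection $\psi$ from the black vertices of $W_2$ to the other black vertices of $W_1$. By convention, $\psi^{-1}(s)=s$.

A *label* is a pair $(v,v')$ of vertices on opposite sides. It is *true* if $v'=\pi(v)$. When $v$ is black, Bob defines the predecessor and successor of the label by
$$(\mathrm{prev},\mathrm{next})=\begin{cases}(\psi^{-1}(v),\,v')&v\in W_1,\\ (v',\,\psi(v))&v\in W_2.\end{cases}$$
The label is *live* if $v$ is black and $\mathrm{prev}\ne\mathrm{next}$. Two live labels are *adjacent* if the successor of one is the first component of the other. This graph is bipartite and known to Bob.

In the analysis, we identify each vertex $v$ with its true label and write $v^-,v^+$ for its predecessor and successor. A black vertex fails to be live exactly when it lies on an edge common to $\pi$ and $\psi$. In particular, $s$ is live. If $v$ is live and is not an exit, then $v^-$ and $v^+$ are live, $(v^+)^-=v$, and $(v^-)^+=v$ unless $v=s$.

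**Step 2: a retraction.** For a vector $\alpha$ indexed by labels, define $\mathrm{Ret}(\alpha)$ as follows. Clip the entries to $[0,1]$ and zero those of labels that are not live. Let $\theta$ be the largest value of $\min(\alpha_i,\alpha_{i'})$ over distinct nonadjacent live labels, or $0$ if there are none. Return $(\alpha-\theta)_+$.

This map is $2$-Lipschitz in $\ell_\infty$. Its output is supported on a clique, so on at most one label or on an adjacent pair. Let $Y$ be the set of $[0,1]$-valued vectors with such supports.

**Step 3: a map whose approximate fixed points reveal exits.** Define linear maps $A_0,\dots,A_4$ into $\mathbb R^W$ by sending a live label $(v,v')$ to, respectively,
$$\mathbf 1_s,\qquad \mathbb I[v=s]\,\mathbf 1_s,\qquad\mathbf 1_{\mathrm{prev}},\qquad\mathbf 1_v,\qquad\mathbf 1_{\mathrm{next}}.$$
Let $\varphi_i$ interpolate linearly between the values $\varphi_i(i'/20)=\mathbb I[i=i']$ for $i'=0,\dots,4$, and be constant beyond $1/5$. For $y\in Y$ with $r=\|y\|_1$, set
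$$g(y)=\sum_{i=0}^4\varphi_i(r)A_i(y/r),\qquad g(0)=\mathbf 1_s.$$
The first summand is $\varphi_0(r)\mathbf 1_s$, and $\varphi_i(r)/r$ is bounded and Lipschitz for $i\ge1$. So $g$ is $O(1)$-Lipschitz in $\ell_\infty$. Its values are nonnegative, have mass at most $1$, and have at most four nonzero entries.

*Claim.* There is an absolute constant $\zeta>0$ such that $\|\mathrm{Ret}(g(y))-y\|_\infty\ge\zeta$ whenever $y\in Y$ is supported on true labels that are not exits.

We first rule out $y=\mathrm{Ret}(g(y))$. This equality fails at $y=0$. Otherwise, $y$ has support $\{v\}$ or $\{v,v^+\}$, and equality would place this set inside the support of $g(y)$.

- *Case $r\le1/10$.* Either $g(y)$ is a multiple of $\mathbf 1_s$, or it is supported on predecessors of the support of $y$. We have $v^+\notin\{v^-,v\}$, and $v^-=v$ only for $v=s$. So in both cases $y=r\mathbf 1_s$. But then $\mathrm{Ret}(g(y))=\mathbf 1_s\ne y$.

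- *Case $1/10<r<1/5$.* Here $g(y)$ has mass $1$ on $(v^-,v,v^+)$ or on $(v,v^+,v^{++})$. The two outer weights have the form $(1-t)(1-t')$ and $tt'$ with $t,t'\in[0,1]$, so the smaller is at most $1/4$. All vertices of positive weight are live, and consecutive ones are adjacent or equal. Hence $\theta\le1/4$, and $\mathrm{Ret}(g(y))$ has mass at least $1/4>r$.

- *Case $r\ge1/5$.* Here $g(y)$ is supported on successors of the support of $y$. These do not include $v$, because $v^+$ is live and so $v^{++}\ne(v^+)^-=v$.

Now fix the set $\{v\}$ or $\{v,v^+\}$. On the corresponding closed interval or square, $\|\mathrm{Ret}(g(y))-y\|_\infty$ is continuous and positive. This function depends only on the equalities and adjacencies among $s,v^-,v,v^+,v^{++}$. Only finitely many functions arise over all instances, so compactness proves the claim.

**Step 4: encoding.** Fix a small constant $\nu>0$. Assign each label and each vertex its own public codeword $h_i\in\{\pm1\}^{d/2}$, with $|h_i\cdot h_{i'}|\le\nu d/2$ for $i\ne i'$. By Hoeffding's inequality, random codewords work for some $M=2^{\Omega(d)}$. Define
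$$\mathrm{Enc}(\alpha)=\frac{\mathbf 1}2+\frac18\sum_i\alpha_ih_i,\qquad\mathrm{Dec}(z)_i=\frac{16}d\,h_i\cdot\Big(z-\frac{\mathbf 1}2\Big).$$
If $\|\alpha\|_1\le4$, then $\mathrm{Enc}(\alpha)\in[0,1]^{d/2}$ and $\|\mathrm{Dec}(\mathrm{Enc}(\alpha))-\alpha\|_\infty\le4\nu$.

For $\alpha\in\mathbb R^W$, let $\mathrm{Top}(\alpha)$ clip to $[0,1]$, subtract the fifth-largest entry, and take positive parts. This map is $2$-Lipschitz in $\ell_\infty$ and fixes every value of $g$.

Write $p=(p^A,p^B)$. Alice decodes $p^B$ with the vertex codewords and forms $\alpha=\mathrm{Top}(\mathrm{Dec}(p^B))$. Her half of $F(p)$ encodes $\alpha$ with the codewords of the true labels. Bob decodes $p^A$ with the label codewords. His half of $F(p)$ encodes $g(\mathrm{Ret}(\mathrm{Dec}(p^A)))$ with the vertex codewords.

Property 1 is immediate. Property 2 holds because decoding is $O(1)$-Lipschitz from $|\cdot|$ to $\ell_\infty$, and encoding is $O(1)$-Lipschitz in $\ell_\infty$ on vectors with four nonzero entries.

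Suppose $|F(p)-p|\le\rho_0$, and let $y=\mathrm{Ret}(\alpha)$. Up to errors $O(\rho_0+\nu)$ in $\ell_\infty$, we obtain in turn
$$\mathrm{Dec}(p^A)\approx\alpha,\qquad\mathrm{Dec}(p^B)\approx g(y),\qquad\alpha\approx g(y),\qquad y\approx\mathrm{Ret}(g(y)).$$
Choose $\rho_0$ and $\nu$ small relative to $\zeta$. By the claim, one of the at most four vertices in the support of $\alpha$ is an exit. The players identify it with $O(\log M)$ more bits, and Lemma A.1 gives Property 3. ∎

### A.3 Embedding the map in a market

Take $F$ from Lemma A.2, and put $G(p)=F(p)-p$ and $\eta=1/(2\ell)$. For a small absolute constant $k_0$ and a large absolute constant $C_1$, set
$$k=k_0\kappa,\qquad\omega=C_1\epsilon/k.$$
Let $d$ be the largest even integer at most $B/\omega^2$. For suitable $c$ and $C$, the hypotheses ensure that $\omega\le1/2$ and that $d=\Theta(E)$ is large.

**The market.** Let $n=N/2$. There are $n$ providers, each with endowment $\omega\mathbf 1/d$ and utility $u(x,\sigma)=\sigma$. For each good $j$, there are $n/d\ge2$ customers of type $j$. They have no endowment, and their utility is
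$$u_j(x,\sigma)=\min_{q\in P}\Big\{\omega U_j(q)+\frac{\sigma+q\cdot x}{\beta_j(q)}\Big\},$$
where
$$U_j(q)=-q_j+\frac k2\big(|\mathbf 1-q|^2-3q_j^2\big),\qquad\beta_j(q)=1+k\big(-1-2q_j+\eta G_j(q)\big).$$
We omit the additive constant that makes $u_j(0,0)=0$, since it affects neither equilibria nor instability. The function $u_j$ is concave and depends on $F$ only through $F_j$. It satisfies (U2) because $q\in[0,1]^d$, and (U1) because $\beta_j\in[1-4k,1]$.

To bound $\chi^*$, average any equilibrium within types. The customer bundles $x^1,\dots,x^d$ then satisfy $\sum_jx^j\le\omega\mathbf 1$, so $\sum_j\|x^j\|_2^2\le d\omega^2$. Each provider trades at most $\omega/d$ of each good. Hence $\chi^*\le(d+1)\omega^2/2\le B$.

**Indirect utilities.** We claim that a customer $a$ of type $j$ has
$$V_a=\omega U_j\qquad\text{and}\qquad H_a(q,w)\le\beta_j(q)\big(V_a(q)-w\big).\tag{6}$$
The definition of $u_j$ gives $H_a(q,w)\le\beta_j(q)(\omega U_j(q)-w)$, and so $V_a\le\omega U_j$. It remains to show that $V_a(p)\ge\omega U_j(p)$. Consider the bundle
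$$x=\omega\beta_j(p)\Big[(1+3kp_j)\mathbf 1_j+\frac kd(\mathbf 1-p)\Big].$$
It has mass at most $2\omega$, so it lies in $X$. For $q\in P$, put $\Delta=q-p$ and $\mu_j=\langle\mathbf 1-p,\Delta\rangle+3p_j\Delta_j$. Then $\Delta\cdot x=\omega\beta_j(p)(\Delta_j+k\mu_j)$, and
$$U_j(q)-U_j(p)=-\Delta_j-k\mu_j+\frac k2\big(|\Delta|^2-3\Delta_j^2\big).\tag{7}$$
Also $\beta_j(p)-\beta_j(q)=kD_j$, where $D_j=(2+\eta)\Delta_j-\eta(F_j(q)-F_j(p))$. The last term of $D_j$ is at most $|\Delta|/2$ in absolute value. Therefore
$$\begin{aligned}
\frac1k\Big[U_j(q)+\frac{\Delta\cdot x}{\omega\beta_j(q)}-U_j(p)\Big]
&=\frac{|\Delta|^2-3\Delta_j^2}2+\frac{D_j(\Delta_j+k\mu_j)}{\beta_j(q)}\\
&\ge\frac{|\Delta|^2+\Delta_j^2-|\Delta||\Delta_j|}2-O(k)\big(|\Delta|^2+\Delta_j^2\big).
\end{aligned}$$
This is nonnegative for small $k_0$. Thus $u_j(x,-p\cdot x)\ge\omega U_j(p)$, which proves (6).

A provider has $V_a(q)=\omega\langle\mathbf 1,q\rangle$ and $H_a(q,w)=V_a(q)-w$. We write $\beta_a=1$ for providers and $\beta_a=\beta_j$ for customers of type $j$.

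**Stable outcomes give fixed points.** Suppose an outcome with utilities $w$ has $I\le\epsilon N$. Put $\delta_0=4\epsilon/\omega=4k/C_1$. Since $d\le\epsilon N$, Lemma 4.2(b) and (1) give prices $p$ with
$$\sum_a(V_a(p)-w_a)_+\le2\delta_0\omega n.\tag{8}$$
The outcome itself shows that $\Phi_{\mathcal A}(w)\ge0$. By Lemma 4.2(a) and (6),
$$\sum_a\beta_a(q)\big(V_a(q)-w_a\big)\ge0\qquad\text{for all }q\in P.\tag{9}$$
Combine (8) and (9), and expand using (7). With $\Delta=q-p$, this gives
$$\begin{aligned}
-2\delta_0&\le\langle\mathbf 1,\Delta\rangle+\frac1d\sum_j\beta_j(q)\big(U_j(q)-U_j(p)\big)\\
&=-k\Big[\langle-\mathbf 1-2q+\eta G(q),\Delta\rangle+\langle\mathbf 1+2p,\Delta\rangle+|\Delta|^2\Big]+O(k^2)\\
&=-k\big[\eta\langle G(q),\Delta\rangle-|\Delta|^2\big]+O(k^2)\\
&\le-k\big[\eta\langle G(p),\Delta\rangle-2|\Delta|^2\big]+O(k^2).
\end{aligned}$$
The last step uses that $\eta G$ is $1$-Lipschitz. Choose $\Delta=\eta G(p)/4$, so that $q$ lies on the segment from $p$ to $F(p)$. The final bracket equals $\eta^2|G(p)|^2/8$. Hence
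$$|G(p)|^2=O(1/C_1+k).$$

**Recovering the prices.** The outcome need not come with prices, so we recover them from utilities. Taking $q=p$ in (9), and using (8) and $\beta_a\in[1/2,1]$, gives $\sum_a|V_a(p)-w_a|\le6\delta_0\omega n$.

Let $\bar w_j$ be the mean utility of type $j$, and let $\hat p_j$ be $-\bar w_j/\omega$ clipped to $[0,1]$. Since $|U_j(p)+p_j|\le2k$, we have
$$|\hat p-p|^2\le\frac1d\|\hat p-p\|_1\le6\delta_0+2k.$$
For small $k_0$ and large $C_1$, it follows that $|G(\hat p)|\le\rho_0/2$. Rounding the coordinates of $\hat p$ to a sufficiently fine constant precision keeps $|G(\hat p)|\le\rho_0$.

**Proof of (a).** Alice simulates the customers of types $j\le d/2$, and Bob simulates the others. Once the outcome is announced, they exchange the rounded coordinates of $\hat p$ using $O(d)$ bits. By Lemma A.2, the protocol must use $2^{\Omega(d)}=2^{\Omega(E)}$ bits.

**Proof of (b).** Suppose a bandit algorithm has $\mathbb E[R_T]<\epsilon NT/10$ throughout the family. By Markov's inequality, the outcome of a uniformly random round has $I\le\epsilon N$ with probability at least $9/10$.

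Simulate the algorithm by having each agent report her utility to precision $1/(10NT)$, and then adding public Gaussian noise. This changes the law of the run by at most $1/10$ in total variation. Utilities are bounded because transfers are, so the simulation uses $O(NT\log(NT))$ bits. It succeeds with probability at least $4/5$. For small enough $c$ and large enough $C$, this contradicts the $2^{\Omega(E)}$ bound whenever $NT\le2^{cE}$. ∎
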